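# High-Precision Fidelity Estimation with an Optimal Number of Clifford Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing a measurement circuit is often far more expensive than repeating it. To estimate the infidelity $\epsilon$ to a pure target with relative error $r$ and failure probability $\delta$, the protocol of Yang, Chen, Li, and Zhu uses $\mathcal O(\epsilon^{-1}r^{-2}\log(1/\delta))$ Clifford circuits, and the factor $1/\epsilon$ disappears only for special noise. Here we show that $\mathcal O(r^{-1}\log(1/\delta))$ Clifford circuits suffice for every pure target and arbitrary noise, whatever the infidelity and the qubit number $n$. The circuits are chosen without knowledge of the target, need no ancillas, and can have depth $\mathcal O(\log(n/r))$ on a line. For large $n$, we prove a matching lower bound for all nonadaptive, target-independent Clifford protocols, even with unlimited shots and arbitrary postprocessing. The total number of shots is also worst-case optimal for single-copy Clifford measurements. Under depolarizing noise, or for targets with large nonstabilizerness, three circuits are enough.

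---

*Introduction*—The quality of a quantum state preparation is usually reported as its infidelity $\epsilon$ to a pure target. When $\epsilon$ is small, an estimate is informative only if its error is a small fraction $r$ of $\epsilon$. This task is called high-precision fidelity estimation (HPFE) [1]. Direct fidelity estimation [2] and classical shadows [3] solve it with order $1/(r\epsilon)^2$ measurement circuits. Reusing each random Clifford circuit many times does not improve this scaling in the worst case [4,5].

Yang, Chen, Li, and Zhu [1] lowered the cost to $\mathcal O(\epsilon^{-1}r^{-2}\log(1/\delta))$ Clifford circuits by means of common randomized measurements (CRM) [6]. For Pauli noise they obtained $\mathcal O(r^{-2}\log(1/\delta))$. For some coherent errors, however, the factor $1/\epsilon$ is really present in the relative variance of their estimator. To our knowledge, these remain the best general bounds with a dimension-independent number of shots. Cho and Kim [7] iterate CRM to perform pure-state and low-rank tomography with few settings, but use exponentially many copies. Other recent work minimizes the size of the ensemble from which settings are drawn [8], or saves copies by measuring two at a time [9,10].

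In this paper we remove the factor $1/\epsilon$ for arbitrary noise and reduce $1/r^2$ to $1/r$. The second improvement is new even for Pauli noise. We then prove that the resulting cost, $\Theta(r^{-1}\log(1/\delta))$, is optimal among Clifford protocols that choose their circuits in advance and independently of the target. This class includes standard, thrifty, and CRM shadow estimation. The same cost is attained in logarithmic depth, which supplies a shallow-circuit version of HPFE, as asked for in Ref. [1].

Our measurement builds on the shadow overlap of Huang, Preskill, and Soleimanifar [11] and its variants [12,13]. These protocols measure most qubits in a fixed basis and compare the remaining conditional state with that of the target. The fact that the target passes such a comparison perfectly comes from that line of work. We precede the comparison by a random Clifford unitary and reweight its outcomes, which gives an unbiased estimator with small *relative* fluctuations for every target. The use of a first absolute moment to obtain $1/r$ parallels the Count-Min sketch [14]. Our lower bound adapts the multiscale encoding of Do Ba, Indyk, Price, and Woodruff [15].

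*Block estimation*—Consider $n$ qubits, and let $d=2^n$. Denote the Clifford group by $\mathrm{Cl}_n$, the unknown system state by $\rho$, and the target by $\sigma=|\phi\rangle\langle\phi|$. The infidelity is $\epsilon=1-\operatorname{Tr}(\rho\sigma)$.

Fix $1\le k\le n$, and put $K=2^k$ and $D=d/K$. The nontrivial $k$-qubit Pauli operators can be partitioned into $K+1$ commuting classes, whose eigenbases are mutually unbiased [16]. Choose $W_0,\dots,W_K\in\mathrm{Cl}_k$ that diagonalize the respective classes. A *block* consists of the $K+1$ circuits
$$
U_b=(\mathbb 1\otimes W_b)U,\qquad b=0,\dots,K, \tag{1}
$$
which share one uniformly random $U\in\mathrm{Cl}_n$. For $k=1$, the three circuits differ only in whether the last qubit is measured in the $X$, $Y$, or $Z$ basis.

Each circuit is applied to $R$ copies of $\rho$, which are then measured in the computational basis. Write an outcome as $(z,t)$, with $z\in\{0,1\}^{n-k}$ and $t\in\{0,1\}^k$. The ideal probabilities are
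$$
p_b(z,t)=|\langle z,t|U_b|\phi\rangle|^2,\qquad p(z)=\sum_t p_b(z,t),
$$
where $p(z)$ does not depend on $b$. We give the outcome the score
$$
\xi_b(z,t)=\frac{d-1}{K-1}\bigl[2p(z)-(K+1)p_b(z,t)\bigr]. \tag{2}
$$
The *block estimator* $\hat\epsilon$ is the mean of all $(K+1)R$ scores. The target enters only in postprocessing, through $K$ amplitudes of $U_b|\phi\rangle$ per shot.

Let $\Pi_z=U^\dagger(|z\rangle\langle z|\otimes\mathbb 1)U$. The following lemma explains why coherent errors do no harm. All proofs are in the Supplemental Material (SM).

**Lemma 1.** *For every $U$, we have $\mathbb E[\hat\epsilon\mid U]=\operatorname{Tr}(A_U\rho)$, where*
$$
A_U=\frac{d-1}{K-1}\sum_z\bigl[\operatorname{Tr}(\Pi_z\sigma)\Pi_z-\Pi_z\sigma\Pi_z\bigr]. \tag{3}
$$
*Moreover, $A_U|\phi\rangle=0$. Hence there is a state $\tau$, orthogonal to $\sigma$ and independent of $U$, such that*
$$
\operatorname{Tr}(A_U\rho)=\epsilon\operatorname{Tr}(A_U\tau). \tag{4}
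$$

The coherences of $\rho$ between $|\phi\rangle$ and its complement can be of order $\sqrt\epsilon$. In CRM they cancel only on average over circuits. Here they cancel exactly within every block.

*High-precision fidelity estimation*—A protocol achieves HPFE with parameters $r,\delta\in(0,1)$ if its output is within $r\epsilon$ of $\epsilon$ with probability at least $1-\delta$. The circuit cost $N_U$ counts all circuits, so one block contributes $K+1$. The nonstabilizerness of the target is quantified by its stabilizer 2-Rényi entropy [17],
$$
M_2(\sigma)=-\log_2\Bigl\{\frac1d\sum_P[\operatorname{Tr}(\sigma P)]^4\Bigr\}\ge0,
$$
where $P$ runs over $\{I,X,Y,Z\}^{\otimes n}$.

The benchmark is given by Theorems 3 and 4 of Ref. [1]. With $\Delta=\rho-\sigma$, they state that CRM satisfies, in the large-$R$ limit,
$$
\mathbb V_*^{\rm CRM}\le 2^{2-M_2(\sigma)/2}\|\Delta\|_2^2,\qquad
N_U\le\left\lceil\frac{272\cdot2^{-M_2(\sigma)/2}\|\Delta\|_2^2}{r^2\epsilon^2}\ln\frac2\delta\right\rceil. \tag{5}
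$$
Here $\mathbb V_*^{\rm CRM}$ is the variance per circuit. One has $\epsilon^2\le\|\Delta\|_2^2\le2\epsilon$, and every pure $\rho$ attains the upper limit.

*Variances in block estimation*—The error of $\hat\epsilon$ comes from the finite number of shots and from the choice of $U$. The first contribution has the same order as in standard shadow estimation.

**Lemma 2.** *The shot noise satisfies*
$$
\mathbb E\bigl[\hat\epsilon-\operatorname{Tr}(A_U\rho)\bigr]^2\le\frac{2(K+1)}{(K-1)^2R}\le\frac{18}{(K+1)R}. \tag{6}
$$

The second contribution determines the circuit cost.

**Theorem 1.** *Suppose $\sigma$ is pure and $\rho$ is arbitrary. Then $\mathbb E\hat\epsilon=\epsilon$, and*
$$
\mathbb V_*:=\mathbb E\bigl[\operatorname{Tr}(A_U\rho)-\epsilon\bigr]^2\le\frac{2^{2-M_2(\sigma)/2}\,\epsilon^2}{K-1}, \tag{7}
$$
$$
\mathbb E\bigl|\operatorname{Tr}(A_U\rho)-\epsilon\bigr|\le\frac{3\epsilon}{K-1}. \tag{8}
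$$
*If $k=n$, or if $\rho$ arises from $\sigma$ by depolarizing noise, then $\operatorname{Tr}(A_U\rho)=\epsilon$ for every $U$.*

Equation (7) is the variance bound in Eq. (5), with $\|\Delta\|_2^2$ replaced by $\epsilon^2$ and divided by $K-1$. Equation (8) shows that the mean absolute error falls as $1/K$, which is faster than the variance would suggest. Taking a median over blocks gives our main result.

**Theorem 2.** *Let $r,\delta\in(0,1)$ and $0<\epsilon_0\le1$. Put*
$$
\kappa=\min\left\{\frac{48}{r},\frac{2^{7-M_2(\sigma)/2}}{r^2}\right\},\qquad m=\left\lceil8\ln\frac1\delta\right\rceil.
$$
*Let $K$ be the smallest power of two with $K\ge\min\{\kappa+1,d\}$, and let $R=\lceil576/[(K+1)r^2\epsilon_0^2]\rceil$. For every $\rho$, the median of $m$ independent block estimators is within $r(\epsilon+\epsilon_0)/2$ of $\epsilon$ with probability at least $1-\delta$. In particular, it achieves HPFE whenever $\epsilon\ge\epsilon_0$. The circuit cost satisfies*
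$$
N_U\le\left\lceil8\ln\frac1\delta\right\rceil\left(3+\min\left\{\frac{96}{r},\frac{2^{8-M_2(\sigma)/2}}{r^2}\right\}\right), \tag{9}
$$
*and the total number of shots is at most $576m/(r\epsilon_0)^2+N_U$.*

The resolution $\epsilon_0$ affects only $R$, so smaller infidelities are reached by running the same circuits longer. One may always use $\kappa=48/r$, which makes the experiment independent of the target. By a union bound, $\mathcal O(r^{-1}\log(J/\delta))$ circuits then serve any $J$ fixed targets simultaneously.

Often a single block with $k=1$ is enough. In the large-$R$ limit, its three circuits return $\epsilon$ exactly under depolarizing noise, for every target. Under arbitrary noise, Eq. (7) bounds their failure probability in this limit by $2^{2-M_2(\sigma)/2}/r^2$. The Haar average of $2^{-M_2}$ is $4/(d+3)$ [17]. Thus three circuits suffice for typical targets once $d\gg r^{-4}\delta^{-2}$, however small $\epsilon$ is.

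*Optimality*—Call a Clifford protocol *oblivious* if it draws $N_U$ elements of $\mathrm{Cl}_n$ from a joint distribution that depends on neither the target nor the system state. The circuits may be correlated in any way. For the lower bound, we give the protocol their exact outcome distributions. Its output may be any randomized function of these distributions, the circuits, and the target.

Let $\alpha(\sigma)$ be the largest fidelity of $\sigma$ with a pure stabilizer state.

**Theorem 3.** *Suppose $\sigma$ is pure, $0<\epsilon_0\le1/2$, $r\le\alpha(\sigma)/12$, $\delta\le1/10$, and $d\ge1/(r\delta)$. Suppose an oblivious Clifford protocol achieves HPFE for every target in the Clifford orbit of $\sigma$ and every system state with $\epsilon_0\le\epsilon\le2\epsilon_0$. Then*
$$
N_U\ge\frac{\alpha(\sigma)}{72\,r}\log_2\frac1\delta. \tag{10}
$$

Take $\sigma$ to be a stabilizer state, so that $\alpha(\sigma)=1$. In the stated parameter range, Theorems 2 and 3 then determine the worst-case circuit cost of oblivious Clifford HPFE:
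$$
N_U=\Theta\!\left(\frac1r\log\frac1\delta\right). \tag{11}
$$

The shot count in Theorem 2 has the optimal order as well. The $1/\epsilon^2$ barrier for single-copy measurements of a magic state is due to Lee *et al.* [9]. We record a version that displays $r$ and $\delta$. Let $|T\rangle=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$.

**Proposition 1.** *Suppose the target is $|T\rangle\otimes|0\rangle^{\otimes(n-1)}$, $r\le1/4$, and $0<\epsilon_0\le1/2$. If $N$ single-copy Clifford measurements, possibly adaptive and target dependent, achieve HPFE whenever $\epsilon_0\le\epsilon\le2\epsilon_0$, then*
$$
N\ge\frac{1}{384\,r^2\epsilon_0^2}\ln\frac1{4\delta}. \tag{12}
$$

*Block estimation based on shallow circuits*—Lemma 1 holds for each individual $U$. Replacing the Clifford group by an approximate design therefore causes a bias proportional to $\epsilon$. The design error only has to be of order $r$, rather than $r\epsilon$.

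**Theorem 4.** *The accuracy guarantee of Theorem 2 can be achieved by an oblivious protocol whose Clifford circuits have nearest-neighbor gates on a line and depth $\mathcal O(\log(2n/r))$. It uses $N_U\le m(3+288/r)$ circuits and at most $864m/(r\epsilon_0)^2+N_U$ shots, where $m=\lceil8\ln(1/\delta)\rceil$.*

*Illustration*—Take the target $|T\rangle\otimes|0\rangle^{\otimes(n-1)}$, and let the noise rotate the first qubit about the $Z$ axis. The Appendix shows that
$$
\mathbb V_*^{\rm CRM}=\frac{2(d+1)}{d+2}\,\epsilon-\epsilon^2,\qquad\text{whereas}\qquad \mathbb V_*\le\frac{2\sqrt3\,\epsilon^2}{K-1}. \tag{13}
$$
So a sharper variance analysis of CRM could not remove the factor $1/\epsilon$. For $r=0.25$ and $\delta=0.01$, Eq. (5) gives about $4\times10^4/\epsilon$ circuits, which is $4\times10^7$ at $\epsilon=10^{-3}$. The protocol of Theorem 2 uses at most $37\times257=9509$ circuits for all $\epsilon$ and $n$.

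*Summary*—Grouping random Clifford circuits into blocks that differ on only a few qubits cancels the first-order effect of coherent errors. As a result, HPFE needs only $\mathcal O(r^{-1}\log(1/\delta))$ circuits for any pure target and any noise. This cost is optimal among oblivious Clifford protocols, and it is attained together with logarithmic depth and the optimal single-copy shot count. Our circuit lower bound does not cover protocols that tailor their circuits to the target. Their optimal cost remains open, as does the optimal dependence on $M_2$.

## Appendix: Comparison of block estimation and CRM

For Hermitian $B_1,B_2$, the cross characteristic function and its twisted version are [5]
$$
\Xi_{B_1,B_2}(P)=\operatorname{Tr}(B_1P)\operatorname{Tr}(B_2P),\qquad \tilde\Xi_{B_1,B_2}(P)=\operatorname{Tr}(B_1PB_2P).
$$
Let $f(P,Q)=1$ if $P$ and $Q$ commute, and $f(P,Q)=-1$ otherwise. Expanding $B_2$ in Pauli operators gives
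$$
\tilde\Xi_{B_1,B_2}(P)=\frac1d\sum_Qf(P,Q)\,\Xi_{B_1,B_2}(Q). \tag{A1}
$$
The matrix $f/d$ is symmetric and orthogonal, so this transform is an isometric involution.

With $O=\sigma-\mathbb 1/d$, Theorem 3 of Ref. [1] gives the exact formula
$$
\mathbb V_*^{\rm CRM}=\frac{d+1}{d(d+2)}\left(\|\Xi_{\Delta,O}\|_2^2+\tilde\Xi_{\Delta,O}\cdot\Xi_{\Delta,O}\right)-\frac{\epsilon^2}{d+2}.
$$
In the example of the main text, a rotation by $\theta$ gives $\epsilon=\sin^2(\theta/2)$. Write $Z^v=\bigotimes_iZ^{v_i}$. The function $\Xi_{\Delta,O}$ equals $-\epsilon-\frac12\sin\theta$ on the $d/2$ operators $X\otimes Z^v$, equals $-\epsilon+\frac12\sin\theta$ on the $d/2$ operators $Y\otimes Z^v$, and vanishes elsewhere. By Eq. (A1), $\tilde\Xi_{\Delta,O}=\mp\frac12\sin\theta$ on these two sets. Hence $\|\Xi_{\Delta,O}\|_2^2=d\epsilon$ and $\tilde\Xi_{\Delta,O}\cdot\Xi_{\Delta,O}=d\epsilon(1-\epsilon)$, which yields the equality in Eq. (13). The inequality there is Eq. (7) with $2^{-M_2(\sigma)}=3/4$.

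---

# Supplemental Material

We keep the notation of the main text and the Appendix. A primed sum runs over nonidentity Pauli operators. We set
$$
c=\frac{d-1}{d-D},\qquad\text{so that}\qquad cD=\frac{d-1}{K-1},\qquad 1\le c\le\frac K{K-1}.
$$
We use two standard properties of the Clifford group [18]. It is a unitary 3-design. Up to signs, it also acts transitively on nonidentity Pauli operators, and on ordered pairs of distinct commuting ones.

## S1. Proof of Lemma 1

A nonidentity $k$-qubit Pauli operator is diagonal in exactly one of the bases $\{W_b^\dagger|t\rangle\}_t$ and has zero diagonal in the others. By linearity, every $k$-qubit operator $B$ satisfies
$$
\sum_{b,t}\langle t|W_bBW_b^\dagger|t\rangle\;W_b^\dagger|t\rangle\langle t|W_b=B+\operatorname{Tr}(B)\mathbb 1.
$$
Let $\Pi_{b,z,t}=U_b^\dagger|z,t\rangle\langle z,t|U_b$. Taking $B=\langle z|U\sigma U^\dagger|z\rangle$ gives
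$$
\sum_{b,t}p_b(z,t)\Pi_{b,z,t}=\Pi_z\sigma\Pi_z+p(z)\Pi_z.
$$
Since $\sum_t\Pi_{b,z,t}=\Pi_z$ for each $b$, and $p(z)=\operatorname{Tr}(\Pi_z\sigma)$, we obtain
$$
\frac1{K+1}\sum_{b,z,t}\xi_b(z,t)\Pi_{b,z,t}=cD\sum_z\bigl[2p(z)\Pi_z-\Pi_z\sigma\Pi_z-p(z)\Pi_z\bigr]=A_U.
$$
Taking the trace against $\rho$ proves the first claim.

Next, $\Pi_z\sigma\Pi_z|\phi\rangle=p(z)\Pi_z|\phi\rangle$, so each summand in Eq. (3) annihilates $|\phi\rangle$. As $A_U$ is Hermitian, $A_U=(\mathbb 1-\sigma)A_U(\mathbb 1-\sigma)$. For $\epsilon>0$, Eq. (4) follows with
$$
\tau=\frac{(\mathbb 1-\sigma)\rho(\mathbb 1-\sigma)}{\epsilon}.
$$
For $\epsilon=0$, both sides vanish for any $\tau$. ∎

## S2. Proof of Lemma 2

We prove a slightly more general statement, which is needed for Theorem 4. Call a distribution of $U$ *$\eta$-admissible* if it has two properties. First, it is invariant under $U\mapsto(\mathbb 1\otimes V)U$ for $V\in\mathrm{Cl}_k$. Second, for all unit vectors $|\psi\rangle$ and all $z$,
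$$
\mathbb E\langle\psi|\Pi_z|\psi\rangle^j\le(1+\eta)\frac{K(K+1)\cdots(K+j-1)}{d(d+1)\cdots(d+j-1)},\qquad j=2,3. \tag{S1}
$$
The fraction is the Haar value, so the uniform distribution on $\mathrm{Cl}_n$ is $0$-admissible.

**Lemma S1.** *For an $\eta$-admissible distribution, Eq. (6) holds with both bounds multiplied by $1+\eta$.*

*Proof.* Given $U$, the shots are independent. Therefore
$$
\mathbb E\bigl[\hat\epsilon-\operatorname{Tr}(A_U\rho)\bigr]^2\le\frac1{(K+1)^2R}\sum_b\mathbb E\,\xi_b^2. \tag{S2}
$$
By invariance, we may replace $U$ by $(\mathbb 1\otimes V)U$ with an independent uniform $V\in\mathrm{Cl}_k$. This leaves $p(z)$ and $q(z):=\operatorname{Tr}(\Pi_z\rho)$ unchanged.

Condition on $U$ and on the outcome $z$. We may assume $p(z)q(z)>0$, since other values of $z$ contribute nothing. Let $\sigma_z$ and $\rho_z$ be the normalized states of the last $k$ qubits before $V$ acts. The state $\sigma_z$ is pure. Put
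$$
F=\operatorname{Tr}(\rho_z\sigma_z),\qquad u=\langle t|W_bV\sigma_zV^\dagger W_b^\dagger|t\rangle.
$$
Then $\xi_b=cD\,p(z)[2-(K+1)u]$. Averaging over the 3-design $W_bV$ and the outcome $t$ gives
$$
\mathbb Eu=\frac{1+F}{K+1},\qquad\mathbb Eu^2=\frac{2+4F}{(K+1)(K+2)},
$$
and so
$$
\mathbb E[2-(K+1)u]^2=\frac{2(K+1)-4F}{K+2}\le\frac{2(K+1)}{K+2}.
$$

By convexity, Eq. (S1) extends to mixed states. Hölder's inequality then yields
$$
\sum_z\mathbb E\,q(z)p(z)^2\le\sum_z[\mathbb Eq(z)^3]^{1/3}[\mathbb Ep(z)^3]^{2/3}\le(1+\eta)\frac{(K+1)(K+2)}{(d+1)(d+2)}.
$$
Combining the last two bounds, we find
$$
\mathbb E\,\xi_b^2\le(1+\eta)\frac{(d-1)^2}{(K-1)^2}\,\frac{2(K+1)^2}{(d+1)(d+2)}\le2(1+\eta)\left(\frac{K+1}{K-1}\right)^2.
$$
Substitute this into Eq. (S2), and note that $(K+1)/(K-1)\le3$. ∎

## S3. Proof of Theorem 1

If $k=n$, then $A_U=\mathbb 1-\sigma$ and all claims are immediate. Assume $k<n$, so that $2\le D\le d/2$.

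### 1. Pauli expansion and unbiasedness

Let $\mathcal S$ be the set of the $D$ Pauli operators that $U$ maps into $\pm\{I,Z\}^{\otimes(n-k)}\otimes\mathbb 1$. Then
$$
\Pi_z=\frac1D\sum_{P\in\mathcal S}\chi_z(P)P,
$$
where the signs $\chi_z(P)$ satisfy $\sum_z\chi_z(P)\chi_z(Q)=D\delta_{PQ}$. Substituting into Eqs. (3) and (4) gives
$$
\operatorname{Tr}(A_U\rho)=\epsilon c\,\Gamma,\qquad \Gamma=\sum_{P\in\mathcal S}g(P),\qquad g=\Xi_{\tau,\sigma}-\tilde\Xi_{\tau,\sigma}. \tag{S3}
$$
We have $\operatorname{Tr}(\tau\sigma)=0$, so $\sum_P\Xi_{\tau,\sigma}(P)=0$. Also $\sum_PP\sigma P=d\,\mathbb 1$, so $\sum_P\tilde\Xi_{\tau,\sigma}(P)=d$. Consequently,
$$
g(\mathbb 1)=1,\qquad{\sum_P}'g(P)=-(d+1). \tag{S4}
$$
Each nonidentity Pauli operator lies in $\mathcal S$ with probability $\pi_1=(D-1)/(d^2-1)$. Thus $\mathbb E\Gamma=1-\pi_1(d+1)=1/c$, which proves $\mathbb E\hat\epsilon=\epsilon$.

For depolarizing noise, $\tau=(\mathbb 1-\sigma)/(d-1)$. Then $g(P)=-1/(d-1)$ for all $P\ne\mathbb 1$, so $\Gamma=1/c$ for every $U$.

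### 2. The first absolute moment

The Cauchy–Schwarz inequality gives
$$
{\sum_P}'|\Xi_{\tau,\sigma}(P)|\le\sqrt{(d\operatorname{Tr}\tau^2-1)(d-1)}\le d-1.
$$
The function $\tilde\Xi_{\tau,\sigma}$ is nonnegative and sums to $d$. Hence $\sum_P'|g(P)|\le2d-1$, and
$$
\mathbb E|\Gamma-\mathbb E\Gamma|\le\mathbb E|\Gamma-1|+|\mathbb E\Gamma-1|\le\pi_1(2d-1)+\pi_1(d+1)=3d\pi_1.
$$
Equation (8) follows because
$$
3dc\pi_1=\frac{3d(D-1)}{(d+1)(d-D)}\le\frac3{K-1}.
$$

### 3. The variance

Two distinct commuting nonidentity Pauli operators both lie in $\mathcal S$ with probability
$$
\pi_2=\frac{(D-1)(D-2)}{(d^2-1)(d^2/2-2)}=\frac{2(D-2)}{d^2-4}\,\pi_1.
$$
Anticommuting operators never do. With $G=\sum_P'g(P)^2$, it follows that
$$
\mathbb E(\Gamma-1)^2=(\pi_1-\pi_2)G+\frac{\pi_2}2{\sum_{P,Q}}'[1+f(P,Q)]\,g(P)g(Q).
$$
The involution in Eq. (A1) exchanges $\Xi_{\tau,\sigma}$ and $\tilde\Xi_{\tau,\sigma}$, so it maps $g$ to $-g$. Thus $\sum_Q'f(P,Q)g(Q)=-d\,g(P)-1$. By Eq. (S4), the double sum above equals $(d+1)(d+2)-dG$. Therefore
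$$
\mathbb E(\Gamma-1)^2=\frac{\pi_1}{d-2}\bigl[(d-D)G+(d+1)(D-2)\bigr].
$$
Subtracting $(\mathbb E\Gamma-1)^2=\pi_1^2(d+1)^2$ and multiplying by $\epsilon^2c^2$ gives the exact formula
$$
\mathbb V_*=\frac{\epsilon^2(d-1)(D-1)}{(d+1)(d-2)(d-D)}\left(G-\frac{d+1}{d-1}\right). \tag{S5}
$$
Since $d-D=D(K-1)$ and $(D-1)/D\le(d-2)/d$, we get $\mathbb V_*\le\epsilon^2G/[d(K-1)]$.

Finally, Eq. (A1) is an isometry, so
$$
G\le4\|\Xi_{\tau,\sigma}\|_2^2\le4\Bigl(\sum_P[\operatorname{Tr}(\tau P)]^4\Bigr)^{1/2}\Bigl(\sum_P[\operatorname{Tr}(\sigma P)]^4\Bigr)^{1/2}\le4d\,2^{-M_2(\sigma)/2}.
$$
The last step uses $\sum_P[\operatorname{Tr}(\tau P)]^4\le\sum_P[\operatorname{Tr}(\tau P)]^2\le d$. This proves Eq. (7). ∎

## S4. Proof of Theorem 2

We first claim that each block satisfies
$$
\Pr\bigl[|\operatorname{Tr}(A_U\rho)-\epsilon|>r\epsilon/2\bigr]\le\tfrac18. \tag{S6}
$$
The probability is zero if $\epsilon=0$ or $K=d$. Otherwise $K-1\ge\kappa$. Markov's inequality with Eq. (8) and Chebyshev's inequality with Eq. (7) bound the probability by
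$$
\frac1{K-1}\min\left\{\frac6r,\frac{2^{4-M_2(\sigma)/2}}{r^2}\right\}=\frac{\kappa}{8(K-1)}\le\frac18.
$$

By Lemma 2 and the choice of $R$, the mean square shot noise is at most $r^2\epsilon_0^2/32$. The shot noise therefore exceeds $r\epsilon_0/2$ in absolute value with probability at most $1/8$.

So each block estimator is within $r(\epsilon+\epsilon_0)/2$ of $\epsilon$ with probability at least $3/4$. The median can fail only if at least half of the blocks fail. By Hoeffding's inequality, this has probability at most $e^{-m/8}\le\delta$.

Since $K\le2(\kappa+1)$, we have $N_U=m(K+1)\le m(2\kappa+3)$, which is Eq. (9). The number of shots is $N_UR\le576m/(r\epsilon_0)^2+N_U$. ∎

## S5. Proof of Theorem 3

We encode many random strings in a classical error distribution. The circuits reveal few Fourier coefficients of this distribution, yet an HPFE protocol extracts information about every string. Entropies in this section are in bits.

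### 1. A family of system states

Write $\alpha=\alpha(\sigma)$. After replacing $\sigma$ by another member of its orbit, we may assume $\langle0|\sigma|0\rangle=\alpha$. Fix a state $\sigma_\perp$ orthogonal to $\sigma$. For $C\in\mathrm{Cl}_n$, a probability distribution $\nu$ on $\mathbb F_2^n$, and $y\in\mathbb F_2^n$, define
$$
\rho_{C,\nu,y}=C\Bigl[(1-2\epsilon_0)\sigma+\epsilon_0\sigma_\perp+\epsilon_0\sum_x\nu(x+y)|x\rangle\langle x|\Bigr]C^\dagger.
$$
Its infidelity to $C\sigma C^\dagger$ is $\epsilon_0[2-h_\nu(y)]\in[\epsilon_0,2\epsilon_0]$, where
$$
h_\nu(y)=\sum_x\nu(x+y)\langle x|\sigma|x\rangle\ge\alpha\,\nu(y),\qquad\sum_yh_\nu(y)=1. \tag{S7}
$$
If the protocol outputs $\tilde\epsilon$ on this input, put $\tilde h_\nu(y)=2-\tilde\epsilon/\epsilon_0$. For all fixed $C,\nu,y$, the HPFE guarantee implies
$$
\Pr\bigl[|\tilde h_\nu(y)-h_\nu(y)|>2r\bigr]\le\delta. \tag{S8}
$$

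### 2. What the circuits reveal

Choose $C$ uniformly. Because the protocol is oblivious, $C$ is independent of its circuits. Let $\Omega$ consist of $C$ and all the randomness of the protocol, including that used in postprocessing.

Let $\mathcal V$ be the set of nonzero $v\in\mathbb F_2^n$ such that some circuit of the protocol diagonalizes $CZ^vC^\dagger$. For a given circuit and a given $v\neq0$, this happens with probability $1/(d+1)$. Hence
$$
\mathbb E|\mathcal V|\le N_U\frac{d-1}{d+1}\le N_U. \tag{S9}
$$
With $\hat\nu(v)=\sum_x(-1)^{v\cdot x}\nu(x)$, we have
$$
\sum_x\nu(x+y)|x\rangle\langle x|=\frac1d\sum_v(-1)^{v\cdot y}\hat\nu(v)Z^v.
$$
A nondiagonal Pauli operator has zero diagonal, and $\hat\nu(0)=1$. So $\Omega$ and $(\hat\nu(v))_{v\in\mathcal V}$ determine all outcome distributions of $\rho_{C,\nu,y}$, simultaneously for every $y$. They therefore determine the whole function $\tilde h_\nu$.

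### 3. Encoding

Let $s=\lfloor\alpha/(12r)\rfloor$, so that $s\ge1$ and $s\ge\alpha/(24r)$. Let $L$ be any positive integer. Draw independent uniform strings $x_{ji}\in\mathbb F_2^n$ for $1\le j\le L$ and $1\le i\le s$, independently of $\Omega$. Write $\mathbf x_j=(x_{j1},\dots,x_{js})$ and $\mathbf x=(\mathbf x_1,\dots,\mathbf x_L)$.

Define the message $\lambda=(\lambda_v)_{v\in\mathcal V}$ by
$$
\lambda_v=\sum_{j=1}^L2^{L-j}\sum_{i=1}^s(-1)^{v\cdot x_{ji}}.
$$
Each $\lambda_v$ is an integer with $|\lambda_v|<s2^L$. By Eq. (S9),
$$
I(\mathbf x;\lambda\mid\Omega)\le H(\lambda\mid\Omega)\le N_U(L+1+\log_2s). \tag{S10}
$$

### 4. Decoding

For each $j$, let $\nu_j$ be the probability distribution that places weight
$$
\frac{2^{L-l}}{s(2^{L-j+1}-1)}
$$
on each $x_{li}$ with $l\ge j$, adding weights when strings coincide. Then $\nu_j(x_{ji})\ge1/(2s)$, so Eq. (S7) gives $h_{\nu_j}(x_{ji})\ge\alpha/(2s)\ge6r$.

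For $v\in\mathcal V$, we can compute $\hat\nu_j(v)$ from $\lambda_v$ and $\mathbf x_{<j}$ by subtracting the earlier levels and rescaling. By the second step, the list
$$
\Lambda_j=\{y:\tilde h_{\nu_j}(y)\ge4r\}
$$
is thus a function of $(\Omega,\lambda,\mathbf x_{<j})$.

Apply Eq. (S8) conditionally on $C$ and $\mathbf x$. It gives $\Pr[x_{ji}\in\Lambda_j]\ge1-\delta$. It also bounds the size of the list. A member $y$ whose estimate is accurate has $h_{\nu_j}(y)\ge2r$, and by Eq. (S7) there are at most $1/(2r)$ such strings. Therefore
$$
\frac{\mathbb E|\Lambda_j|}{d}\le\frac1{2rd}+\delta\le\frac{3\delta}2.
$$

The event $x_{ji}\in\Lambda_j$ thus has probability at least $1-\delta$ under the joint distribution of $(x_{ji},\Lambda_j)$, and at most $3\delta/2$ under the product of its marginals. The relative entropy between Bernoulli distributions with parameters $a$ and $b$ is at least $a\log_2(1/b)-1$. By data processing,
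$$
I(x_{ji};\Lambda_j)\ge(1-\delta)\log_2\frac2{3\delta}-1\ge\frac13\log_2\frac1\delta,
$$
where the last step uses $\delta\le1/10$.

The chain rule and the independence of the strings and $\Omega$ now give
$$
I(\mathbf x;\lambda\mid\Omega)=\sum_jI(\mathbf x_j;\Omega,\lambda,\mathbf x_{<j})\ge\sum_{j,i}I(x_{ji};\Lambda_j)\ge\frac{Ls}3\log_2\frac1\delta. \tag{S11}
$$
Compare Eqs. (S10) and (S11), divide by $L$, and let $L\to\infty$. We obtain $N_U\ge(s/3)\log_2(1/\delta)$, which implies Eq. (10). ∎

## S6. Proof of Proposition 1

Let $|T_\perp\rangle$ be the qubit state orthogonal to $|T\rangle$, and consider
$$
\rho_\epsilon=\bigl[(1-\epsilon)|T\rangle\langle T|+\epsilon|T_\perp\rangle\langle T_\perp|\bigr]\otimes(|0\rangle\langle0|)^{\otimes(n-1)}
$$
at $\epsilon=\epsilon_0$ and at $\epsilon=\epsilon_1:=(1+4r)\epsilon_0\le2\epsilon_0$. Since $(1+r)\epsilon_0<(1-r)\epsilon_1$, the protocol distinguishes these two states with both error probabilities at most $\delta$.

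Projecting the last $n-1$ qubits of a stabilizer state onto $|0\rangle^{\otimes(n-1)}$ leaves a multiple, possibly zero, of a single-qubit stabilizer state. Every outcome of a Clifford measurement on $\rho_\epsilon$ therefore has probability $w[1+(1-2\epsilon)a]$, where $w\ge0$ and $a\in\{0,\pm1/\sqrt2\}$ do not depend on $\epsilon$. For $w>0$, the likelihood ratio between the two states differs from 1 by at most $2(\epsilon_1-\epsilon_0)/(\sqrt2-1)$.

The relative entropy of one shot, in nats, is bounded by its $\chi^2$ divergence. It is thus at most $24(\epsilon_1-\epsilon_0)^2=384r^2\epsilon_0^2$. By the chain rule, the relative entropy $\mathcal D$ of the full adaptive record is at most $384Nr^2\epsilon_0^2$. The Bretagnolle–Huber inequality [19] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathcal D}$. Hence $\mathcal D\ge\ln[1/(4\delta)]$, which proves Eq. (12). ∎

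## S7. Proof of Theorem 4

We first extend Eq. (8) to approximate designs.

**Lemma S2.** *If the distribution of $U$ is $(1/K)$-admissible, then*
$$
\mathbb E\bigl|\operatorname{Tr}(A_U\rho)-\epsilon\bigr|\le\frac{9\epsilon}{K-1}.
$$

*Proof.* By Lemma 1 and convexity, it suffices to prove $\mathbb E|\langle\psi|A_U|\psi\rangle-1|\le9/(K-1)$ for each unit vector $|\psi\rangle$ orthogonal to $|\phi\rangle$.

Let $H_z$ be the $2\times2$ compression of $D\Pi_z-\mathbb 1$ to the span of $|\phi\rangle$ and $|\psi\rangle$. Then $\sum_zH_z=0$. Using Eq. (3) and $\det(\mathbb 1+H)=1+\operatorname{Tr}H+\det H$, we obtain
$$
\langle\psi|A_U|\psi\rangle=\frac cD\sum_z\det(\mathbb 1+H_z)=c\Bigl(1+\frac1D\sum_z\det H_z\Bigr). \tag{S12}
$$

Regard this span as a qubit, and let $|\chi\rangle$ run over its six Pauli eigenstates, which do not depend on $U$. For a Hermitian operator $H=a\mathbb 1+b_1X+b_2Y+b_3Z$, we have $\det H=a^2-|b|^2$, while the average of $\langle\chi|H|\chi\rangle^2$ is $a^2+|b|^2/3$. Therefore $|\det H|$ is at most three times this average.

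For each fixed $|\chi\rangle$, Eq. (S1) gives
$$
\mathbb E\,\frac1D\sum_z\langle\chi|H_z|\chi\rangle^2=D\sum_z\mathbb E\langle\chi|\Pi_z|\chi\rangle^2-1\le\Bigl(1+\frac1K\Bigr)^2-1\le\frac5{2K}.
$$
Inserting these bounds into Eq. (S12) yields
$$
\mathbb E\bigl|\langle\psi|A_U|\psi\rangle-1\bigr|\le(c-1)+\frac{15c}{2K}\le\frac9{K-1}.\qquad∎
$$

*Proof of Theorem 4.* We use the following result of Schuster, Haferkamp, and Huang [20]. For every $0<\eta\le1/2$, there is an ensemble of Clifford circuits on a line, of depth $\mathcal O(\log(n/\eta))$, that forms a unitary 3-design with relative error $\eta$. This means that its three-fold twirling channel lies between $1-\eta$ and $1+\eta$ times the Haar twirl in the completely positive order. In particular, it satisfies Eq. (S1).

Let $K$ be the smallest power of two with $K\ge\min\{144/r+1,d\}$. Draw $U'$ from the above ensemble with $\eta=1/K$, draw an independent uniform $V\in\mathrm{Cl}_k$, and use $U=(\mathbb 1\otimes V)U'$ in Eq. (1). The projectors $\Pi_z$ do not depend on $V$, so this distribution is $(1/K)$-admissible. Every $k$-qubit Clifford unitary has depth $\mathcal O(k)$ on a line [21]. Each $U_b$ therefore has depth $\mathcal O(\log(nK))=\mathcal O(\log(2n/r))$.

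If $K=d$, then $A_U=\mathbb 1-\sigma$ and Eq. (S6) is trivial. Otherwise $K-1\ge144/r$, and Eq. (S6) follows from Lemma S2 and Markov's inequality.

Take $R=\lceil864/[(K+1)r^2\epsilon_0^2]\rceil$. By Lemma S1, the mean square shot noise is at most $27/[(K+1)R]\le r^2\epsilon_0^2/32$. The median argument of Sec. S4 now applies unchanged. The stated circuit and shot counts follow from $K+1\le3+288/r$. ∎
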